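\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\fml}[1]{\mathcal{#1}}
\newcommand{\php}{\mathrm{PHP}^{m+1}_{m}}
\newcommand{\henc}{\mathsf{HEnc}}

\title{On Refuting Pigeonhole Formulas with MaxSAT:\\ A Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Pigeonhole formulas are exponentially hard for resolution, and hence for
clause-learning SAT solvers. Ignatiev, Morgado and Marques-Silva showed
that the pairwise-encoded formula with $m$ holes becomes easy once it is
translated into Horn MaxSAT. It is then refuted by $O(m^3)$ MaxSAT
resolution steps. It is also refuted in $O(m^3)$ time by the core-guided
algorithm MSU3, run separately on variable-disjoint parts and with
suitably chosen cores. Their proof traces each of the two systems, and
depends on knowing which clauses one phase leaves for the next. This paper
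obtains both bounds from one counting argument, which does not need that
knowledge. The same idea gives polynomial clausal MaxSAT resolution
refutations for holes of any fixed capacity, under the direct encoding.
\end{abstract}

\section{Introduction}\label{sec:intro}

Conflict-driven clause learning (CDCL) solvers search for resolution
proofs~\cite{bks04}, and so they need exponential time on pigeonhole
formulas~\cite{haken85}. Ignatiev, Morgado and Marques-Silva~\cite{imm17}
found a way around this obstacle. They translate a CNF formula with $N$
variables into a Horn maximum satisfiability (MaxSAT) instance, whose
optimum cost exceeds $N$ exactly when the formula is unsatisfiable. Their
main result~\cite[Propositions~1 and~2]{imm17} concerns the
pairwise-encoded pigeonhole formula with $m$ holes. MaxSAT resolution
certifies the lower bound $N+1$ in $O(m^3)$ steps. The core-guided
algorithm MSU3 certifies it in $O(m^3)$ time, if it treats
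variable-disjoint parts separately and is given the right cores.

The known proofs exhibit the derivations. The delicate point is that
MaxSAT resolution consumes its soft premises and leaves compensation
clauses in their place. One has to compute these clauses, pick out the one
that the next phase needs, and check that it survives until then. MSU3
then takes a second analysis, which follows relaxation variables and
cardinality constraints.

This paper replaces both analyses with a count. Consider one hole, with
variables $p_0,\ldots,p_m$ of which at most one can be true. Suppose that
a lower bound of $k-1$ has been extracted from the soft clauses
$(p_0),\ldots,(p_{k-1})$, \emph{no matter how}. Unit propagation from the
fresh soft clause $(p_k)$ sets all other variables to $0$. This assignment
costs $k$, and the bound accounts for only $k-1$. So it violates something
in the current formula, and that conflict raises the bound to $k$. There
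is no need to know what is violated, or which system produced it.

Section~\ref{sec:prelim} fixes notation and reviews earlier work, and
Section~\ref{sec:enc} recalls the translation. Section~\ref{sec:proofs}
proves the two bounds, and then applies the same count to clausal MaxSAT
resolution for holes of fixed larger capacity. Section~\ref{sec:conc}
concludes.

\section{Preliminaries}\label{sec:prelim}

Clauses are sets of literals, and tautologies are discarded. A clause is
\emph{negative} if all its literals are. \emph{Unit propagation} in a
formula $\fml W$ makes true a sequence of literals $l_1,\ldots,l_t$ on
distinct variables. Each $l_s$ has a \emph{reason}, which is a clause of
$\fml W$ consisting of $l_s$ and some of $\neg l_1,\ldots,\neg l_{s-1}$.
There is a \emph{conflict} if $l_1,\ldots,l_t$ falsify a member of
$\fml W$. That member and the reasons then form a \emph{core}, i.e.\ an
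unsatisfiable subformula of $\fml W$.

\subsection{Pigeonhole Formulas}

Let $m\ge1$. The pigeons are $0,\ldots,m$, the holes are $1,\ldots,m$, and
$x_{ij}$ says that pigeon $i$ sits in hole $j$. The formula
$\php$~\cite{cr79} has a clause $(x_{i1}\lor\dots\lor x_{im})$ for each
pigeon $i$, and a clause $(\neg x_{ij}\lor\neg x_{kj})$ for each hole $j$
and all pigeons $i<k$. This is the \emph{pairwise} encoding.

\subsection{MaxSAT Resolution \& Core-Guided Algorithms}\label{ssec:systems}

An instance $\langle\fml H,\fml S\rangle$ consists of a set $\fml H$ of
hard clauses and a multiset $\fml S$ of soft clauses of weight $1$. The
\emph{cost} of a model of $\fml H$ is the number of soft clauses it
falsifies. The two systems below prove lower bounds on the cost. A
\emph{run} of either one maintains a \emph{bound} $\lambda$, initially
$0$, and a \emph{working formula} $\fml W$, initially $\fml H\cup\fml S$.
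In all runs in this paper, the input clauses are nonempty and the hard
clauses are negative. In particular, two hard clauses never resolve.

\paragraph{MaxSAT resolution~\cite{blm07,lhg08}.}
A step takes premises $(x\lor A)$ and $(\neg x\lor B)$, deletes those of
them that are soft, and adds the soft conclusions
\begin{equation}\label{eq:rule}
  (A\lor B),\qquad (x\lor A\lor\neg B),\qquad (\neg x\lor B\lor\neg A).
\end{equation}
The first is the \emph{resolvent}, and the others are the
\emph{compensation}. The \emph{non-clausal} rule leaves the conclusions in
this form. The \emph{clausal} rule, which is the default here, expands
$D\lor\neg(b_1\lor\dots\lor b_t)$ into the clauses
$(D\lor b_1\lor\dots\lor b_{s-1}\lor\neg b_s)$, $1\le s\le t$. Exactly one
of these is false if the unexpanded formula is false, and none is false
otherwise. The bound $\lambda$ is the number of empty clauses, and
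$\fml W$ consists of all other current clauses.

The rule is sound because it \emph{preserves the cost of every model of
$\fml H$}. To check this, assume by symmetry that the model has $x=0$, so
that the second premise and the third conclusion are true. If $A$ is true,
so are all the others. If $A$ is false, then the first premise is false,
hence soft and deleted, and exactly one of the first two conclusions is
false.

\paragraph{MSU3~\cite{msp07}.}
An iteration picks a core of $\fml W$. It \emph{relaxes} each soft clause
$C$ of the core that is not yet relaxed, replacing it with $(C\lor r_C)$
for a new variable $r_C$. It then increases $\lambda$ by $1$, and sets the
cardinality constraint of $\fml W$ to $\sum r_C\le\lambda$, summed over
all relaxed clauses.

The conventions are those of~\cite[Section~4.1]{imm17}. The algorithm may
be run separately on variable-disjoint subinstances, whose bounds are then
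added. The cardinality constraint gives a conflict as soon as more than
$\lambda$ of its variables are true, and it is charged linear time.
(Remark~\ref{rem:card} shows that plain clauses achieve this here.)

\subsection{Related Work}

The translation and both bounds are due to~\cite{imm17}. So are the split
into pigeon and hole blocks, and the order in which the soft clauses are
used below. Bonet et al.~\cite{bbimm18,bbimm21} developed the approach
into proof systems, and proved polynomial bounds for further formulas,
including the pigeonhole principle with holes of capacity two. A compact
account of the MaxSAT resolution derivation, for a variant with only soft
clauses, is given by Larrosa and Rollon~\cite[Lemma~1 and
Property~4]{lr20}. Like~\cite{imm17}, it computes the compensation clauses
and hands one of them from each phase to the next.

The tools used here are standard. Cost preservation is the soundness
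property of~\cite{blm07,lhg08}. It also underlies the practice of refuting
the remaining formula repeatedly until the optimum is
reached~\cite{pch22}. Turning a unit propagation conflict into an empty
soft clause is a technique from branch-and-bound
solvers~\cite{hlo08,lmp07}, and is proved again in Lemma~\ref{lem:raise}.
The contribution of this paper is the observation that, for pigeonhole
formulas, counting cost already guarantees every conflict needed in a
hole.

\section{From SAT to HornMaxSAT}\label{sec:enc}

Let $\fml F$ be a CNF formula with $N$ variables. Its dual-rail
translation $\henc(\fml F)$~\cite{imm17} has, for each variable $x$ of
$\fml F$, two variables $p_x$ and $n_x$, the soft clauses $(p_x)$ and
$(n_x)$, and the hard clause $(\neg p_x\lor\neg n_x)$. Each clause of
$\fml F$ becomes a hard clause, with $\neg n_x$ written for $x$ and
$\neg p_x$ written for $\neg x$. All hard clauses are negative, and so
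Horn.

\begin{theorem}[\cite{imm17}]\label{thm:enc}
$\fml F$ is unsatisfiable if and only if every model of the hard clauses
of $\henc(\fml F)$ has cost at least $N+1$.
\end{theorem}

\begin{proof}
Each pair $p_x,n_x$ contributes at least $1$ to the cost of a model. So
the cost is at most $N$ exactly when $n_x=\neg p_x$ for all $x$. For such
an assignment, put $x=p_x$. Every translated literal then has the value of
the original literal, so the hard clauses hold exactly when $\fml F$ does.
\qed
\end{proof}

Refuting $\php$ thus means reaching the bound $m(m+1)+1$ on $\henc(\php)$.
Once the clauses $(\neg p_{ij}\lor\neg n_{ij})$ are ignored, this instance
falls into variable-disjoint \emph{blocks}. Dropping the index that names
the block, there are $m+1$ \emph{pigeon blocks}
\[
  \big\langle\{(\neg n_1\lor\dots\lor\neg n_m)\},\
  \{(n_1),\ldots,(n_m)\}\big\rangle
\]
and $m$ \emph{hole blocks}
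\[
  \big\langle\fml M,\ \{(p_0),\ldots,(p_m)\}\big\rangle,\qquad
  \fml M=\{(\neg p_i\lor\neg p_k)\mid 0\le i<k\le m\}.
\]

\section{Short MaxSAT Proofs by Counting}\label{sec:proofs}

This section first gives a condition under which both systems can raise
the bound. It then checks the condition on the blocks, using input clauses
only.

\subsection{Raising the Bound}

\begin{lemma}\label{lem:raise}
Consider a run with bound $\lambda$ on an instance
$\langle\fml H,\fml S\rangle$ with $t$ variables. Suppose that unit
propagation in $\fml W$ assigns exactly these $t$ variables, and that the
resulting assignment $\nu$ falsifies a hard clause or more than $\lambda$
of the input clauses $\fml S$. Then the bound can be raised to
$\lambda+1$. For MSU3 this takes one iteration, with a core found by unit
propagation. For MaxSAT resolution it takes at most $t$ steps.
\end{lemma}

\begin{proof}
\emph{MSU3.} If $\nu$ falsifies a hard clause or an unrelaxed soft clause,
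there is a conflict. Otherwise more than $\lambda$ relaxed clauses
$(C\lor r_C)$ propagate $r_C$, and the cardinality constraint gives a
conflict.

\emph{MaxSAT resolution.} Cost is preserved, and the empty clauses account
for only $\lambda$ of it, so in either case $\nu$ falsifies some clause
$C$ of $\fml W$. Let $l_1,\ldots,l_t$ be the propagated literals. For
$s=t,\ldots,1$, if $C$ contains $\neg l_s$, resolve $C$ with the reason of
$l_s$ and call the resolvent $C$. That reason is still present, because
the reasons are distinct and true under $\nu$, whereas $C$ is always false
under $\nu$. After stage $s$, the literals of $C$ are among
$\neg l_1,\ldots,\neg l_{s-1}$. So $C$ ends as a new empty clause.
\qed
\end{proof}

\subsection{A Polynomial Bound for Both Systems}

\begin{lemma}\label{lem:blocks}
In either system, Lemma~\ref{lem:raise} can be applied once to a pigeon
block, and $m$ times in succession to a hole block.
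\end{lemma}

\begin{proof}
In a pigeon block, the soft clauses propagate $n_1,\ldots,n_m$, which
falsifies the hard clause.

For a hole block, let
$\fml I_k=\langle\fml M,\{(p_0),\ldots,(p_k)\}\rangle$. The claim is that
$k$ applications reach the bound $k$ on $\fml I_k$. This is trivial for
$k=0$. For $1\le k\le m$, the run on $\fml I_{k-1}$ is also a run on
$\fml I_k$, with bound $k-1$, and it leaves $(p_k)$ untouched. This clause
propagates $p_k$, and $\fml M$ then propagates $\neg p_i$ for every
$i\ne k$. The resulting assignment falsifies $k$ soft clauses of
$\fml I_k$, so Lemma~\ref{lem:raise} applies again.
\qed
\end{proof}

Adding up over the blocks gives the main result of~\cite{imm17}.

\begin{theorem}\label{thm:main}
Let $m\ge1$, and let $\php$ be pairwise encoded.
\begin{enumerate}
\item[(a)] There is a sequence of cores, each found by unit propagation,
with which MSU3, run separately on the blocks of $\henc(\php)$, reaches
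the total bound $m(m+1)+1$ in $O(m^3)$ time.
\item[(b)] At most $m(m+1)^2$ MaxSAT resolution steps, clausal or
non-clausal, derive $m(m+1)+1$ empty clauses from $\henc(\php)$. Each
clausal step produces at most $2m+1$ clauses, of at most $m+1$ literals
each.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:blocks}, the bound is raised $(m+1)+m\cdot m=m(m+1)+1$
times.

(a) Each iteration propagates $O(m)$ literals through unit and binary
clauses, and ends at a constraint on $O(m)$ variables. So it takes $O(m)$
time.

(b) The blocks share no clauses, so their derivations can be concatenated.
A pigeon block has $m$ variables and a hole block has $m+1$. This gives at
most $(m+1)m+m^2(m+1)=m(m+1)^2$ steps, and it gives the stated sizes,
since $|A|,|B|\le m$ in~\eqref{eq:rule}.

The same steps are valid for the non-clausal rule, because no expansion is
ever needed. Pigeon blocks use only input clauses and resolvents. In a
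hole block, a step either resolves $(p_k)$ with $(\neg p_k)$ and has no
compensation, or has a binary hard premise $(\neg x\lor B)$. Then
$(x\lor A\lor\neg B)$ is already a clause, while
$(\neg x\lor B\lor\neg A)$ holds in every model of $\fml M$ and so never
supplies the falsified clause $C$.
\qed
\end{proof}

In particular, the non-clausal derivation generates $O(m^3)$ formulas and
the clausal one writes $O(m^5)$ literals. These match the estimates
in~\cite[Section~4.2]{imm17}.

\begin{remark}\label{rem:card}
Part~(a) needs no special support for cardinality constraints. The
iteration in a pigeon block starts with nothing relaxed. Iteration $k$ in
a hole block starts with at most $k$ relaxed clauses and with bound $k-1$.
So every cardinality constraint that is consulted is either vacuous or a
single clause.
\end{remark}

\begin{remark}
If the argument is unwound, the clause $C$ first selected for $(p_k)$
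turns out to be $(p_0\lor\dots\lor p_{k-1})$, and one recovers the
derivation of~\cite{imm17} up to the order of the pivots. What is
simplified is the proof that this derivation exists, which no longer has
to find that clause, derive it, or keep it available.
\end{remark}

\subsection{Holes of Larger Capacity}

This subsection is not needed for Theorem~\ref{thm:main}. It shows that
the count also works when $p_k$ does not determine the other variables of
its hole. Branching then takes the place of propagation, as in the textbook
conversion of a decision tree into a resolution proof. Py, Cherif and
Habet~\cite{pch21} use a similar recursion in a MaxSAT calculus that has
an expansion rule.

\begin{lemma}\label{lem:branch}
In a run of clausal MaxSAT resolution with negative hard clauses $\fml H$,
set aside $\lambda$ empty clauses. Let $\rho$ be a partial assignment that
leaves $u$ variables unassigned and extends to exactly $K$ models of
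$\fml H$, all of cost greater than $\lambda$. Then after at most $uK$
steps, none with a premise satisfied by $\rho$, some clause not set aside
is falsified by $\rho$.
\end{lemma}

\begin{proof}
Use induction on $u$. If $K=0$, then $\rho$ extended with zeros falsifies
a hard clause. That clause is negative, so $\rho$ itself falsifies it. If
$K=1$ and $u=0$, cost preservation gives the clause.

Otherwise pick an unassigned variable $x$. Obtain a clause $C_0$ for
$\rho\cup\{x=0\}$ and then a clause $C_1$ for $\rho\cup\{x=1\}$, stopping
at once if the clause obtained does not mention $x$. If $C_0$ mentions
$x$, then it is satisfied by $x=1$, and so it survives the derivation of
$C_1$. Resolving $C_0$ with $C_1$ gives the required clause, after at most
$(u-1)K+1\le uK$ steps.
\qed
\end{proof}

Fix $c\ge1$. The \emph{direct encoding} $\fml F_{c,m}$ has pigeons
$0,\ldots,cm$ and $m$ holes. Its pigeon clauses are as before, and it has
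a clause $\bigvee_{i\in I}\neg x_{ij}$ for each hole $j$ and each set $I$
of $c+1$ pigeons. It has $N=m(cm+1)$ variables. For $c=2$, polynomial
refutations are due to Bonet et al.~\cite{bbimm21}.

\begin{proposition}
For fixed $c\ge1$, clausal MaxSAT resolution derives $N+1$ empty clauses
from $\henc(\fml F_{c,m})$ in $O(m^{c+2})$ steps.
\end{proposition}

\begin{proof}
Form the blocks and the instances $\fml I_k$ as before. Each pigeon block
gives one empty clause in at most $m$ steps. In a hole block, every model
has cost at least $k-c+1$ in $\fml I_k$. For $k=c,\ldots,cm$ in turn,
apply Lemma~\ref{lem:branch} to $\fml I_k$ with $\lambda=k-c$ and
$\rho=\{p_k=1\}$. Here $u=cm$ and $K=O(m^{c-1})$. So $O(m^c)$ steps give
either a further empty clause or $(\neg p_k)$, which is then resolved with
the untouched clause $(p_k)$. Altogether there are
$(cm+1)+m(cm-c+1)=N+1$ empty clauses, each obtained in $O(m^c)$ steps.
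\qed
\end{proof}

\section{Conclusions \& Research Directions}\label{sec:conc}

The two polynomial bounds of~\cite{imm17} for pairwise-encoded pigeonhole
formulas have a common cause. Within a hole, one fresh soft clause
propagates to a complete assignment whose cost exceeds the current bound.
Both systems must then have a conflict, whatever their earlier steps have
left behind.

As in~\cite{imm17}, the result for MSU3 concerns a favorable choice of
cores on separate blocks, and it gives no bound for arbitrary runs. One
direction for further work is to determine which other core-guided
algorithms satisfy Lemma~\ref{lem:raise}. Another is to extend the count
to encodings of the hole constraints that use auxiliary variables.

\end{document}
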